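# Partial Realization in Credibility-Limited Belief Update: A Representation Theorem and the Limits of Axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective credibility-limited (SCL) belief update was introduced to describe changes that can be carried out only in part. Its postulates, however, do not relate the outcome of a non-credible epistemic input to the change that the input requests. We formalize partial realization within the Katsuno–Mendelzon semantics, by requiring each such outcome to be a maximal credible part of a minimal change that satisfies the input. When all these parts are retained, we characterize the resulting operators, over finite signatures, by adding four postulates to those of consistency-preserving SCL update. When a selection among the parts is allowed, we prove that no fixed finite list of postulates works for all finite signatures, even if postulates may alternate quantifiers and use arbitrary semantic side conditions. Over $n$ atoms, every characterization by at most $2^{2^n}$ postulates needs a postulate with $\Omega(2^n/n)$ variables, and with $\Omega(2^n)$ variables if quantifier alternation is bounded. The latter bound is optimal. These bounds need no complexity-theoretic hypothesis, and hold for every class between a strict and a liberal reading of partial realization. They also hold for selective update without credibility restrictions.

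***Keywords:*** Belief Update, Partial Realization, Credibility-Limited Belief Update, Representation Theorems, Circuit Lower Bounds

## 1 Introduction

Belief update describes how an agent's beliefs should evolve when the world changes. In the framework of Katsuno and Mendelzon (KM) [11], every source world carries a partial order on its possible successors, and an update moves to the minimal successors that satisfy the epistemic input. Fermé *et al.* [9] added a set of *credible* successors for each source world, so that a requested change may fail.

A change may also succeed in part. A robot that is told to put a cup on the table and fill it can still do the former if the cup is broken. To cover such cases, Aravanis and Koutras [3] introduced *selective credibility-limited* (SCL) belief update, in which the input is weakened, separately at each source world, before it is processed. They characterized this class, and two sub-classes, by finite lists of postulates.

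These postulates permit partial realization, but they do not enforce it. As we show, a non-credible input may be answered by any antichain of credible worlds. Even under the strongest postulates of [3], the robot may leave the cup on the floor and switch on a lamp. The question behind the framework therefore remains: *which postulates say that as much as possible of the requested change is carried out?*

The present article answers this question for a semantics that needs only a KM order and a credible set. We read $r\prec_w r'$ as saying that the change from $w$ to $r$ is a proper part of the change from $w$ to $r'$, as it literally is in Winslett's update [21]. A *partial-realization* (PR) operator answers a consistent, non-credible input with maximal credible parts of the minimal changes that would satisfy it.

Our results are as follows. First, the PR operators that retain all maximal parts have a finite axiomatic characterization (Theorem 9). Second, and principally, those that select among the maximal parts have no short characterization (Theorem 11). Over $m$ worlds, any characterization by at most $2^m$ postulates needs $\Omega(m/\log m)$ variables in one of them. With bounded quantifier alternation it needs $\Omega(m)$ variables, and $m+3$ variables suffice to list the order world by world. In that setting, no axiomatization improves on a transcription of the semantics by more than a constant factor in the number of variables. Third, unless $\mathrm{FPT}=\mathrm{W}[1]$, infinite postulate schemes do not help if they can be checked in polynomial time from the table of the operator (Corollary 19). Finally, our bounds on the number of variables also apply to the unrestricted-credibility variant that [3] proposes for further study (Theorem 20).

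**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 recalls SCL update and determines what it leaves unconstrained. Section 5 defines PR update and proves the representation theorem. Section 6 proves the lower bounds. The last section lists some open problems.

## 2 Related Work

Transformation functions come from the selective revision of Fermé and Hansson [8], and were made source-dependent in [3]. Compositional update [6] finds the parts of an input in its syntax. We find the parts of a change in the KM order, so that logically equivalent inputs are treated alike. A related idea, that an unfinished event is a stage of a completed one, appears in the semantics of the progressive aspect [12]. Our terms *full* and *maxichoice* follow the corresponding distinction for contraction [1].

Negative results on postulates have been obtained for other forms of belief change. Lehmann, Magidor, and Schlechta [13] characterized distance-based revision by an infinite "loop" scheme. Extending work of Schlechta, Ben-Naim [5] showed that the underlying distance operators have no finite, universally quantified characterization, even with arbitrary side conditions. Turán and Yaggie [20] used finite model theory to construct a non-characterizable class of revision operators, again for postulates that are universally quantified over formulae. These formats do not cover the proxy-success postulates of [3, 8], which assert the existence of a sentence. Our format allows both Ben-Naim's side conditions and arbitrary quantifier prefixes.

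The main proof uses the standard translation of first-order sentences into shallow circuits [10], followed by a lower bound for coloured subgraph isomorphism. The strategy of planting a solution and locating a bottleneck gate is due to Rossman [18]. Li, Razborov, and Rossman [14] extended it to arbitrary fixed pattern graphs, including expanders; see [4] for earlier bounds on cliques and [15] for recent applications. We need the pattern and the depth to grow, and give a full proof for that regime. It rests on the theorem of Linial, Mansour, and Nisan [16], and on the connection between Fourier tails and higher derivatives studied by Tal [19].

## 3 Formal Prelude

We work in classical propositional logic over a finite signature with $n$ atoms. The set of worlds is $\mathbb M$, and $m=|\mathbb M|=2^n$. The worlds of a sentence $\varphi$ and of a theory $K$ are denoted by $[\varphi]$ and $[K]$. We write $Cn$ for logical closure and $K+\varphi$ for $Cn(K\cup\{\varphi\})$. A *complete* theory has exactly one world. Logarithms are to base $2$.

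Minimization depends only on the strict part of a preorder. Hence, an *order* will always be a strict partial order $\prec$, and $r\preceq r'$ will mean that $r\prec r'$ or $r=r'$. For a set $A$ of worlds, $\min(A,\prec)$ and $\max(A,\prec)$ are its sets of minimal and maximal elements, and
$$
{\downarrow}A=\{r : r\preceq a\text{ for some }a\in A\}.
$$
An *antichain* is a set of pairwise incomparable worlds. By finiteness, every $a\in A$ satisfies $r\preceq a\preceq r'$ for some minimal $r$ and some maximal $r'$ of $A$.

All update operators $\diamond$ considered here return theories and treat equivalent inputs alike; these are the KM postulates $(K\diamond1)$ and $(K\diamond5)$. An operator is therefore a binary operation on sets of worlds, with $[K]\diamond[\varphi]=[K\diamond\varphi]$. We put
$$
c_w(A)=\{w\}\diamond A .
$$
The operator is *pointwise* if $X\diamond A=\bigcup_{w\in X}c_w(A)$ for all $X,A\subseteq\mathbb M$.

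## 4 Selective Credibility-Limited Belief Update

**Definition 1 (Credible Faithful Assignment, [9]).** A *credible faithful assignment* gives each world $w$ a set $C_w\subseteq\mathbb M$ containing $w$, and an order $\prec_w$ on $C_w$ with least element $w$.

An input $A\subseteq\mathbb M$ is *credible* at $w$ if it meets $C_w$. We call it *blocked* at $w$ if it is non-empty and not credible.

We regard a transformation function $f_w$ as a map on sets of worlds, which builds in the extensionality property (F2) of [3]. The other properties read as follows.

- **(F1)** $A\subseteq f_w(A)$.
- **(F3)** $f_w(f_w(A))=f_w(A)$.
- **(F4)** If $A$ is credible at $w$, then $f_w(A)=A$.
- **(F5)** If $A\neq\varnothing$, then $f_w(A)$ is credible at $w$.
- **(F6)** No set $B$ with $A\subseteq B\subsetneq f_w(A)$ is credible at $w$.

**Definition 2 (SCL Update Operator, [3]).** A pointwise operator is an *SCL update operator* if
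$$
c_w(A)=\min\big(f_w(A)\cap C_w,\prec_w\big)
$$
for some credible faithful assignment and some functions $f_w$ satisfying (F1)–(F4). It is *consistency-preserving* if (F1)–(F5) can be met, and *maximal consistency-preserving* if (F1)–(F6) can be met.

**Theorem 3 ([3]).** *An update operator is a consistency-preserving SCL update operator iff it satisfies $(K\diamond1)$, $(K\diamond5)$, and the following postulates.*

| Postulate | Statement |
|---|---|
| $(K\diamond2)^S$ | For complete $K$, some consequence $\psi$ of $\varphi$ has $\psi\in K\diamond\varphi=K\diamond\psi$. |
| $(K\diamond3)$ | $\varphi\in K$ implies $K\diamond\varphi=K$. |
| $(K\diamond4)$ | $K\diamond\varphi$ is consistent whenever $K$ and $\varphi$ are. |
| $(K\diamond6)^S$ | $\varphi\in K\diamond\varphi$ implies $K\diamond(\varphi\wedge\psi)\subseteq(K\diamond\varphi)+\psi$. |
| $(K\diamond7)$ | $\psi\in K\diamond\varphi$ and $\varphi\in K\diamond\psi$ imply $K\diamond\varphi=K\diamond\psi$. |
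| $(K\diamond8)^S$ | For complete $K$, $\varphi\in K\diamond\varphi$ and $\psi\in K\diamond\psi$ imply $K\diamond(\varphi\vee\psi)\subseteq Cn((K\diamond\varphi)\cup(K\diamond\psi))$. |
| $(K\diamond9)$ | For consistent $K$, $K\diamond\varphi=\bigcap_{w\in[K]}(Cn(w)\diamond\varphi)$. |
| (LC) | For complete $K$, $\varphi\in K\diamond\varphi$ and $\neg\psi\notin K\diamond\varphi$ imply $\psi\in K\diamond\psi$. |

The next proposition shows how little these conditions require of a blocked input.

**Proposition 4.** *Fix a credible faithful assignment. A pointwise operator has a representation over it satisfying (F1)–(F5) iff, for all $w$ and $A$:*

*(i) if $A$ is credible at $w$, then $c_w(A)=\min(A\cap C_w,\prec_w)$;*

*(ii) otherwise, $c_w(A)$ is an antichain of $C_w$, which is non-empty if $A$ is.*

*It has a representation satisfying (F1)–(F6) iff, in addition, every antichain in (ii) has at most one element.*

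*Proof.* Conditions (i) and (ii) follow from Definition 2, (F4), and (F5). Suppose that (F6) holds as well, that $A$ is not credible, and that $r\in c_w(A)$. Then $A\cup\{r\}$ is a credible subset of $f_w(A)$. Hence, it equals $f_w(A)$, and $c_w(A)=\{r\}$.

Conversely, put $f_w(A)=A\cup c_w(A)$. This represents the operator and satisfies (F1), (F4), and (F5). Property (F3) holds because $f_w(A)$ is credible unless $f_w(A)=A=\varnothing$. Under the additional condition, $f_w(A)$ differs from $A$ only if $A$ is not credible, and then by one world. This gives (F6). ∎

The assignment can be recovered from any operator that satisfies (i) and has $c_w(A)\subseteq C_w$ for all $A$:
$$
C_w=\{r:c_w(\{r\})=\{r\}\},\qquad r\prec_w r'\ \text{ iff }\ c_w(\{r,r'\})=\{r\}\quad(r\ne r'\text{ in }C_w). \tag{1}
$$

**Example 5 (Running Cup Scenario).** We add a lamp to the scenario of [3, 9]. The atoms $t,e,b$ say that the cup is on the table, empty, and broken, and $l$ says that the lamp is on. Let $w=\bar t\,e\,b\,\bar l$ and $C_w=[e\wedge b]$. We use Winslett's order: $r\prec_w r'$ iff the atoms on which $r$ differs from $w$ form a proper subset of those on which $r'$ does.

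The instruction $\varphi=t\wedge\neg e$ is blocked at $w$, and the intended outcome is $t\,e\,b\,\bar l$. By Proposition 4, some maximal consistency-preserving SCL operator returns $\bar t\,e\,b\,l$ instead. It realizes nothing of the instruction, and makes a change that was not requested.

## 5 Partial Realization in Credibility-Limited Belief Update

### 5.1 Semantic Characterization

An order confined to $C_w$ cannot relate a credible outcome to a non-credible target. We therefore keep the KM order on all worlds.

**Definition 6 (Realization Structure).** A *realization structure* gives each world $w$ a set $C_w\ni w$ and an order $\prec_w$ on $\mathbb M$ with least element $w$. For $A$ blocked at $w$, put
$$
\operatorname{best}_w(A)=\max\Big(C_w\cap{\downarrow}\min(A,\prec_w),\ \prec_w\Big).
$$

The set $\min(A,\prec_w)$ consists of the changes that KM update would make, and $\operatorname{best}_w(A)$ consists of their maximal credible parts. It is a non-empty antichain. Every order admits this reading in terms of parts, since $r\mapsto{\downarrow}\{r\}\setminus\{w\}$ represents it as inclusion between sets of elementary changes.

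**Definition 7 (PR Update Operators).** A pointwise operator is *based on* a realization structure if $c_w(\varnothing)=\{w\}$, and $c_w(A)=\min(A\cap C_w,\prec_w)$ whenever $A$ is credible at $w$. An operator belongs to one of the following classes if it is based on some structure for which the stated condition holds whenever $A$ is blocked at $w$.

| Class | Condition |
|---|---|
| *full PR* | $c_w(A)=\operatorname{best}_w(A)$ |
| *maxichoice PR* | $c_w(A)=\{r\}$ for some $r\in\operatorname{best}_w(A)$ |
| *PR* | $\varnothing\ne c_w(A)\subseteq\operatorname{best}_w(A)$ |
| *weak PR* | $\varnothing\ne c_w(A)\subseteq\bigcup_{a\in A}\operatorname{best}_w(\{a\})$ |

Full and maxichoice PR operators are PR operators. Every PR operator is a weak PR operator, because a member of $\operatorname{best}_w(A)$ lies below some $a\in\min(A,\prec_w)$ and is maximal among the credible worlds below $a$. The weak reading is deliberately liberal: an outcome need only go as far as possible towards *some* world of the input.

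By Proposition 4, every PR operator is a consistency-preserving SCL operator, and every maxichoice PR operator is a maximal one.

**Example 8 (Cup Scenario under PR Belief Update).** In Example 5, the only minimal $\varphi$-world is $t\,\bar e\,b\,\bar l$, which changes $t$ and $e$. The credible worlds below it are $w$ and $t\,e\,b\,\bar l$. Thus, every PR operator for this structure moves the cup to the table and leaves the lamp alone. No transformation function has to be supplied.

### 5.2 Axiomatic Characterization of Full PR Update

For a consistency-preserving SCL operator and an input $A$ blocked at $w$, define the *progress* made on $A$ by
$$
D_w(A)=\{r\in C_w: r\preceq_w r'\text{ for some }r'\in c_w(A)\}.
$$
By (1), this set is defined from the operator alone. In the following postulates, $A$, $B$, and $\{a\}$ range over the inputs blocked at $w$. We omit the subscript $w$, and write $D(a)$, $D(a,b)$ for $D(\{a\})$, $D(\{a,b\})$.

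- **(IR)** $K\diamond\varphi=K$ for inconsistent $\varphi$.
- **(PR1)** $D(A\cup B)\subseteq D(A)\cup D(B)$.
- **(PR2)** $D(A)\subseteq D(A\cup\{a\})$, or $D(a)\subseteq D(A\cup\{a\})\subseteq D(A)$.
- **(PR3)** If $D(A\cup\{a\})\not\subseteq D(A)$ and $D(B\cup\{a\})\not\subseteq D(B)$, then $D(a)\subseteq D(A\cup B\cup\{a\})$.

Postulate (IR) is taken from [3]. By (PR1), progress on a disjunction is progress on one of its disjuncts. By (PR2), a new target can cancel progress only if it is less demanding and is itself pursued. By (PR3), a target that contributes something new to each of two inputs is pursued in full when it is added to their disjunction.

**Theorem 9.** *An update operator satisfies the postulates of Theorem 3, (IR), and (PR1)–(PR3) iff it is a full PR update operator.*

*Proof.* **Right-to-left implication.** A full PR operator satisfies (IR) by definition, and the postulates of Theorem 3 by Proposition 4. Fix $w$. For blocked $A$,
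$$
D(A)=C\cap{\downarrow}\min(A,\prec)=\bigcup_{a\in\min(A,\prec)}D(a).
$$
Moreover, for worlds outside $C$, $a\prec a'$ implies $D(a)\subseteq D(a')$.

- For (PR1), a minimal world of $A\cup B$ is minimal in $A$ or in $B$.

- For (PR2), if $a$ is below no minimal world of $A$, then all those worlds remain minimal in $A\cup\{a\}$, and the first alternative holds. Otherwise, $a\prec a'$ for some $a'\in\min(A,\prec)$. Then $a$ is minimal in $A\cup\{a\}$, so $D(a)\subseteq D(A\cup\{a\})$. Also $D(a)\subseteq D(a')\subseteq D(A)$, so (PR1) gives $D(A\cup\{a\})\subseteq D(A)$.

- For (PR3), the hypotheses force $a$ to be minimal in both $A\cup\{a\}$ and $B\cup\{a\}$. Hence, it is minimal in their union.

**Left-to-right implication.** By Theorem 3, the operator is a consistency-preserving SCL operator. Fix $w$, with credible set $C$ and order $\prec$ on $C$. We extend $\prec$ to $\mathbb M$.

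**Construct a Relation on the Non-Credible Worlds.** For $a,b\notin C$, put $a\lhd b$ iff $D(b)\not\subseteq D(a,b)$. Suppose that $a\lhd b$. Adding $a$ to $\{b\}$ in (PR2) gives $D(a)\subseteq D(a,b)\subseteq D(b)$. Adding $b$ to $A=B=\{a\}$ in (PR3) gives $D(a,b)\subseteq D(a)$, by contraposition. Thus,
$$
a\lhd b\quad\text{implies}\quad D(a,b)=D(a)\subsetneq D(b). \tag{2}
$$
We next claim that, for blocked $A$,
$$
\text{if } b\in A,\ r\in D(b),\text{ and }r\in D(a)\text{ for all }a\in A\text{ with }a\lhd b,\text{ then }r\in D(A). \tag{3}
$$
Let $N=\{a\in A:r\notin D(a)\}$. By (PR1), $r\notin D(N')$ for every non-empty $N'\subseteq N$. For $a\in N$, the relation $a\lhd b$ fails, so $r\in D(a,b)$. Induction on $|N'|$, using (PR3), now gives $r\in D(N'\cup\{b\})$ for every $N'\subseteq N$. Each remaining world $a$ of $A$ has $r\in D(a)$. By (PR2), these worlds can be added to $N\cup\{b\}$ one at a time without losing $r$. This proves (3).

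**Verify That $\lhd$ Is an Order.** Irreflexivity follows from (2). Suppose that $a\lhd b\lhd d$ holds but $a\lhd d$ fails. By (2), there is an $r\in D(b)\setminus D(a)$, and $r\in D(d)$. Applying (3) to the world $d$ of $\{a,b,d\}$ gives $r\in D(a,b,d)$. On the other hand, $r\notin D(a)=D(a,b)$. Hence, (PR3) with $A=B=\{a,b\}$, followed by (PR1) and (2), yields
$$
D(d)\subseteq D(a,b,d)\subseteq D(a)\cup D(b,d)=D(b).
$$
This contradicts (2).

**Recover the Operator.** For blocked $A$, we have
$$
D(A)=\bigcup_{a\in\min(A,\lhd)}D(a). \tag{4}
$$
The inclusion from right to left follows from (3). For the other inclusion, write $A$ as a union of singletons $\{a\}$ and pairs $\{a,b\}$, where $a\in\min(A,\lhd)$ and $a\lhd b$. Then apply (PR1) and (2).

Extend $\prec$ by using $\lhd$ outside $C$, and by placing $r\in C$ below $a\notin C$ exactly when $r\in D(a)$. Each $D(a)$ is downward closed in $C$ and contains $w$. Together with (2), this shows that the extension is an order with least element $w$. By (4), $C\cap{\downarrow}\min(A,\prec)=D(A)$. Since $c_w(A)$ is an antichain, it is the set of maximal elements of $D(A)$. Thus, $c_w(A)=\operatorname{best}_w(A)$. Credible inputs are covered by Proposition 4, and the empty input by (IR). ∎

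## 6 The Limits of Axiomatic Characterization

We now consider operators that select among the maximal parts. A negative result needs a definition of a postulate, and we adopt a broad one.

**Definition 10 (Postulate).** A *postulate with $q$ variables* over a given signature is a statement
$$
Q_1X_1\cdots Q_qX_q\ \ \Theta\big((X_i)_{i\le q},\ (X_i\diamond X_j)_{i,j\le q}\big),
$$
where each $Q_i$ is $\forall$ or $\exists$, the variables range over subsets of $\mathbb M$, and $\Theta$ is any fixed relation of arity $q+q^2$ on such subsets. A *block* is a maximal run of equal quantifiers. A set of postulates *characterizes* a class if the class consists of exactly the update operators that satisfy them all.

A variable can stand for a belief set, a sentence, or a world. Boolean combinations and iterated updates are expressed through additional variables. The relation $\Theta$ may mention atoms, cardinalities, Hamming distances, or language splittings, and may vary freely with the signature. In particular, every postulate in Theorems 3 and 9 has this form, with a number of variables independent of $n$.

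**Theorem 11.** *There are constants $\varepsilon>0$ and $n_0$ such that the following hold over every signature with $n\ge n_0$ atoms and $m=2^n$ worlds.*

*(a) Let $\mathcal K$ be a class that contains every maxichoice PR operator and contains only weak PR operators. If a set of at most $2^m$ postulates characterizes $\mathcal K$, then one of them has more than $\varepsilon m$ variables or more than $\varepsilon m/n$ blocks. In either case, it has more than $\varepsilon m/n$ variables.*

*(b) Each of the classes of maxichoice PR, PR, and weak PR operators is characterized by two postulates, each with at most $m+3$ variables and three blocks.*

Consequently, no fixed finite list of postulates characterizes such a class over all finite signatures.

**Remark 12.** Some limit on the number of postulates is necessary, since a two-variable postulate can exclude any single operator. Also, as in the usual representation theorems, the classes are defined by the *existence* of a suitable order. The theorem does not concern operators tied to one order given in advance, which could simply be written into $\Theta$.

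### 6.1 Encoding Constraints in an Update Operator

Let $G=(V,E)$ be a bipartite graph with sides $V_0$ and $V_1$, and let $\ell\ge1$. Edges are written $e=uv$, with $u\in V_0$ and $v\in V_1$. An *instance* is a family of bits
$$
y=(y_{e,\lambda,\mu}),\qquad e\in E,\quad \lambda,\mu\in\{0,1\}^\ell .
$$
A *solution* of $y$ is a labelling $\alpha:V\to\{0,1\}^\ell$ such that $y_{e,\alpha(u),\alpha(v)}=1$ for every edge $e=uv$. Let $\mathrm{SOL}_{G,\ell}(y)$ be $1$ if a solution exists, and $0$ otherwise.

Assume that $m\ge 3+2(|V|+|E|)+4\ell$, and single out the following distinct worlds:

- three worlds $w$, $o$, and $s$;
- for each $z\in V\cup E$, a world also called $z$, and a *tag* $\tau_z$;
- the *bit worlds* $x(i,j,\beta)$, for $i,\beta\in\{0,1\}$ and $1\le j\le\ell$.

The set $B_i(\lambda)=\{x(i,j,\lambda_j):1\le j\le\ell\}$ encodes the label $\lambda$ on side $i$.

Let $C=\{w,o,s\}\cup V\cup E$. Order $C$ by placing $w$ below all its other worlds, $s$ below all of $V\cup E$, and each vertex below its incident edges.

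We define a pointwise operator $\diamond_y$. For $w'\ne w$, put $c_{w'}(A)=\{w'\}$ for all $A$. Put $c_w(\varnothing)=\{w\}$, and $c_w(A)=\min(A\cap C,\prec)$ if $A$ meets $C$. The remaining inputs are treated as follows.

- **(C1)** If $A=\{\tau_z\}$, then $c_w(A)=\{s\}$.
- **(C2)** If $A=\{\tau_v,x(i,j,0),x(i,j,1)\}$ with $v\in V_i$, then $c_w(A)=\{v\}$.
- **(C3)** If $A=\{\tau_e\}\cup B_0(\lambda)\cup B_1(\mu)$ and $y_{e,\lambda,\mu}=0$, then $c_w(A)=\{e\}$.
- **(C4)** In all other cases, $c_w(A)=\{o\}$.

**Lemma 13.** *If $y$ has a solution, then $\diamond_y$ is a maxichoice PR operator. If $y$ has no solution, then $\diamond_y$ is not a weak PR operator.*

*Proof.* **Construct a Structure from a Solution.** Let $\alpha$ be a solution. For $w'\ne w$, take $C_{w'}=\{w'\}$ and any order with least element $w'$. At $w$, take $C_w=C$, and extend the order on $C$ by the following comparisons:

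- $w$, $o$, and $s$ are below every world outside $C$;
- every vertex is below every bit world;
- an edge $uv$ is below a bit world $x$ iff $x\notin B_0(\alpha(u))\cup B_1(\alpha(v))$;
- for $v\in V_i$, the tag $\tau_v$ is below a bit world $x$ iff $x\notin B_i(\alpha(v))$.

This relation is irreflexive and has least element $w$. It is transitive, because the predecessors of a tag, a vertex, or an edge all lie in $\{w,o,s\}\cup V$, and hence below every bit world, while only bit worlds lie above a tag and no other non-credible world lies above a vertex or an edge.

We check that each prescribed outcome belongs to $\operatorname{best}_w(A)$.

- In (C1), the credible worlds below $\tau_z$ are $w$, $o$, and $s$. Among them, $s$ is maximal.

- In (C2), let $x$ be the bit world of $A$ that belongs to $B_i(\alpha(v))$. The other one is above $\tau_v$, so $\min(A,\prec)=\{\tau_v,x\}$. We have $v\prec x$. The credible worlds above $v$ are its incident edges, and none of them is below $x$ or $\tau_v$.

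- In (C3), the set $A$ is an antichain. Write $e=uv$. Since $y_{e,\lambda,\mu}=0$, we have $(\lambda,\mu)\ne(\alpha(u),\alpha(v))$. Hence, $e$ is below some bit world of $A$. Moreover, $e$ is maximal in $C$.

- In (C4), the world $o$ is maximal in $C$ and lies below every world of $A$.

**Extract a Solution from a Structure.** Suppose that some structure makes $\diamond_y$ a weak PR operator. By (1), its credible set at $w$ is $C$, and its order agrees with ours on $C$. For $z\in C$, put
$$
U_z=\{a\notin C: z\in\operatorname{best}_w(\{a\})\}.
$$
If $z\prec z'$, then $U_z\cap U_{z'}=\varnothing$, since each $\operatorname{best}_w(\{a\})$ is an antichain. Furthermore, a blocked input with outcome $\{z\}$ must meet $U_z$.

By (C1), every tag belongs to $U_s$. Hence, no tag belongs to $U_z$ for $z\in V\cup E$. By (C2), for each $v\in V_i$ we can therefore choose a label $\alpha(v)$ with $B_i(\alpha(v))\subseteq U_v$.

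Suppose that $y_{e,\alpha(u),\alpha(v)}=0$ for some edge $e=uv$. By (C3), $U_e$ meets $B_0(\alpha(u))\cup B_1(\alpha(v))$, which is contained in $U_u\cup U_v$. This is impossible, since $u\prec e$ and $v\prec e$. Thus, $\alpha$ is a solution. ∎

### 6.2 From Postulates to Circuits

A *circuit* has literals and constants as inputs, and AND and OR gates of unbounded fan-in. Its *size* is its number of gates. Its *depth* is the largest number of gates on a path.

Call a family $(\diamond_y)_y$ of operators *local* if, for every $A$, a single coordinate of $y$ determines all the sets $X\diamond_y A$. The family above is local, since $y$ enters only through (C3).

**Lemma 14.** *Let $(\diamond_y)_y$ be local, let $m\ge4$, and let $q\ge1$. Let $\Pi$ consist of at most $2^m$ postulates, each with at most $q$ variables and $d$ blocks. Then a circuit of depth at most $d+3$ and size at most $2^{3qm}$ decides, given $y$, whether $\diamond_y$ satisfies $\Pi$.*

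*Proof.* Fix a postulate and values for its variables. By locality, the truth of $\Theta$ depends on at most $q$ coordinates of $y$. It is therefore computed by a disjunctive normal form with at most $2^q+1$ gates.

Replace each universal block by an AND, and each existential block by an OR, over all values of its variables. This gives a tree with at most $2^{qm}$ gates above at most $2^{qm}$ normal forms. Finally, take the AND of all postulates. The depth is at most $d+3$, and the size is at most $1+2^m2^{qm}(2^q+2)\le2^{3qm}$. ∎

### 6.3 The Circuit Lower Bound

For $g:\{0,1\}^N\to\{0,1\}$, write $g=\sum_U\hat g(U)\chi_U$, where $\chi_U(\xi)=(-1)^{\sum_{i\in U}\xi_i}$. We use the following result.

**Theorem 15 ([16, Main Lemma]).** *If $g$ is computed by a circuit of size $\sigma$ whose gates form $d$ alternating layers, then, for every positive integer $\theta$,*
$$
\sum_{|U|>\theta}\hat g(U)^2\le 2\sigma\,2^{-\theta^{1/d}/20}.
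$$

We also need expanders. For every power of two $k\ge8$, there is a simple $4$-regular bipartite graph $G_k=(V,E)$ on $k$ vertices whose second-largest adjacency eigenvalue is at most $2\sqrt3$. It is obtained by repeated 2-lifts of $K_{4,4}$ [17, proof of Theorem 5.5]. By the spectral isoperimetric inequality [2], the number of edges leaving a set $S\subseteq V$ is at least
$$
(4-2\sqrt3)\,\frac{|S|(k-|S|)}{k}\ \ge\ \frac{|S|(k-|S|)}{2k}. \tag{5}
$$

**Lemma 16.** *Let $H\subseteq E$ satisfy $2k/3\le|H|\le4k/3$, and let $S$ be its set of endpoints. Then $|S|-|H|/2\ge k/60$.*

*Proof.* If $|S|\ge5k/6$, the difference is at least $k/6$. Otherwise, $k/3\le|H|/2\le|S|<5k/6$. By (5), at least $5k/72$ edges leave $S$. Counting degrees gives $4|S|\ge2|H|+5k/72$. Hence, the difference is at least $5k/288>k/60$. ∎

For the rest of this subsection, $k$ is a sufficiently large power of two, $G=G_k$, and $\ell=k$. There are $2k$ edges, so an instance has $M=2k\cdot4^k$ coordinates. Put
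$$
\kappa=\tfrac1{2000},\qquad \rho=\tfrac k2+\log k,\qquad p=2^{-\rho}=\frac{2^{-k/2}}{k}.
$$
A *random instance* has independent coordinates, each equal to $1$ with probability $p$.

For a coordinate $i$, let $\partial_i g$ be the value of $g$ with that coordinate set to $1$, minus its value with that coordinate set to $0$. For a set $T$ of coordinates, let $\partial_T$ be the composition of the $\partial_i$ with $i\in T$. If $g$ is Boolean, then $\partial_Tg$ is integer-valued and does not depend on the coordinates in $T$.

**Lemma 17.** *Let $g:\{0,1\}^M\to\{0,1\}$ be computed by a circuit of size at most $2^{\kappa k^2}$ and depth at most $d$, where $1\le d\le k$. Put $\theta=k^{6(d+1)}$. Then, for a random instance $y$ and $1\le h\le2k$,*
$$
\sum_{|T|=h}\Pr\big[\partial_Tg(y)\ne0\big]\le2\,(2\theta/p)^h .
$$

*Proof.* Generate $y$ by setting $y_i=\xi_{i,1}\wedge\dots\wedge\xi_{i,\rho}$, with independent uniform bits $\xi_{i,j}$. Let $g'(\xi)=g(y)$. This function has $\rho M\le2^{3k}$ variables, and a circuit of depth at most $d+1$ and size at most $2^{\kappa k^2}+2M$.

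By inserting gates of fan-in one, we arrange this circuit in $2d+2$ alternating layers. Its size is then at most $(2d+2)(2^{\kappa k^2}+2M+2\rho M+2)\le2^{k^2}$. Theorem 15 gives
$$
\sum_{|U|>\theta}\hat{g'}(U)^2\le2^{1+k^2-k^3/20}\le2^{-6k^2}.
$$
For every $U$, we have $\binom{|U|}{h}\le(\rho M)^h\le2^{6k^2}$. Splitting the next sum at $|U|=\theta$ and using Parseval's identity, we obtain
$$
\sum_U\binom{|U|}{h}\hat{g'}(U)^2\le\theta^h+1\le2\theta^h. \tag{6}
$$

Fix $T$ with $|T|=h$, and put $T'=\{(i,1):i\in T\}$. Consider the event that $\xi_{i,j}=1$ for all $i\in T$ and $j\ge2$. It has probability $(2p)^h$ and is independent of $\partial_Tg(y)$. On this event, $\partial_{T'}g'(\xi)=\partial_Tg(y)$. Therefore,
$$
(2p)^h\Pr\big[\partial_Tg(y)\ne0\big]\ \le\ \mathbb E\big[(\partial_{T'}g')^2\big]\ =\ 4^h\sum_{U\supseteq T'}\hat{g'}(U)^2 .
$$
The equality holds because $\partial_{T'}\chi_U$ equals $(-2)^h\chi_{U\setminus T'}$ if $U\supseteq T'$, and $0$ otherwise. Summing over $T$ and applying (6) proves the lemma. ∎

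**Proposition 18.** *For every sufficiently large power of two $k$, no circuit of depth at most $\kappa k/\log k$ and size at most $2^{\kappa k^2}$ computes $\mathrm{SOL}_{G_k,k}$.*

*Proof.* Suppose that such a circuit exists, and let $d=\lfloor\kappa k/\log k\rfloor$.

**List the Intermediate Functions.** Evaluate each gate by taking its inputs one at a time. This produces a list $\mathcal G$ of functions, containing $\mathrm{SOL}_{G_k,k}$, in which every entry is a constant, a literal, or the AND or OR of two earlier entries. The circuit has at most $2^{\kappa k^2}(2^{\kappa k^2}+2M+2)$ wires, so $|\mathcal G|\le2^{3\kappa k^2}$. Each entry is computed by a part of the original circuit. Hence, Lemma 17 applies to it.

**Plant a Solution.** Choose a random instance $y$ and, independently, a uniform labelling $\alpha$. For $H\subseteq E$, put
$$
T(H,\alpha)=\{(e,\alpha(u),\alpha(v)):e=uv\in H\}.
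$$
Call the $2k$ coordinates in $T(E,\alpha)$ *planted*. Let $y^\alpha$ be obtained from $y$ by setting them to $1$.

Suppose that a labelling $\alpha'$ differs from $\alpha$ exactly on a non-empty set $Z$ of vertices. At least $2|Z|$ edges touch $Z$, and on each of them $\alpha'$ uses a non-planted coordinate. Thus, $\alpha'$ solves $y^\alpha$ with probability at most $p^{2|Z|}$. The probability that $y^\alpha$ has a solution other than $\alpha$ is consequently at most
$$
\sum_{Z\ne\varnothing}(2^kp^2)^{|Z|}=(1+k^{-2})^k-1<\tfrac12 .
$$

**Locate a Bottleneck.** Suppose that $\alpha$ is the only solution of $y^\alpha$. Restrict every function in $\mathcal G$ to the planted coordinates, fixing the others according to $y$. Consider the degrees of these restrictions as real multilinear polynomials.

The restriction of $\mathrm{SOL}_{G_k,k}$ is the conjunction of all planted coordinates, and has degree $2k$. Constants and literals have degree at most $1$. The degree of the AND or OR of two functions is at most the sum of their degrees. Hence, the first $g\in\mathcal G$ whose restriction has degree at least $2k/3$ has degree less than $4k/3$.

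Take a monomial of highest degree in this restriction. Its set of variables is $T(H,\alpha)$ for some $H\subseteq E$. Differentiating the restriction in these variables gives the constant, non-zero coefficient of the monomial. We have thus shown that, with probability greater than $1/2$,
$$
\partial_{T(H,\alpha)}\,g(y)\ne0\quad\text{for some }g\in\mathcal G\text{ and some }H\subseteq E\text{ with }2k/3\le|H|\le4k/3. \tag{7}
$$

**Bound the Probability of a Bottleneck.** Fix $g$ and $H$ in these ranges. Let $h=|H|$, and let $S$ be the set of endpoints of $H$. The set $T(H,\alpha)$ is independent of $y$, and is uniformly distributed over $2^{k|S|}$ distinct sets of size $h$. By Lemmas 17 and 16,
$$
\Pr\big[\partial_{T(H,\alpha)}g(y)\ne0\big]\le2^{-k|S|}\cdot2(2\theta/p)^h=2(2\theta k)^h\,2^{-k(|S|-h/2)}\le2(2\theta k)^{2k}\,2^{-k^2/60}.
$$
Since $2\theta k\le k^{14d}$ and $d\log k\le\kappa k$, we have $(2\theta k)^{2k}\le2^{28\kappa k^2}$. There are at most $2^{3\kappa k^2}$ choices of $g$ and $2^{2k}$ choices of $H$. The probability of (7) is therefore at most
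$$
2^{\,1+2k+(31\kappa-1/60)k^2}.
$$
As $31\kappa<1/60$, this is less than $1/2$ for large $k$, a contradiction. ∎

### 6.4 Proof of the Main Theorem

*Proof of Theorem 11.* **Part (a).** Put $\varepsilon=\kappa/768$, $k=m/16$, $G=G_k$, and $\ell=k$. The construction of Subsection 6.1 needs $10k+3\le m$ worlds. By Lemma 13, $\diamond_y\in\mathcal K$ iff $y$ has a solution.

Suppose that $\mathcal K$ is characterized by at most $2^m$ postulates, each with at most $\varepsilon m$ variables and at most $\varepsilon m/n$ blocks. By Lemma 14, $\mathrm{SOL}_{G_k,k}$ has a circuit of size at most $2^{3\varepsilon m^2}=2^{\kappa k^2}$. For large $n$, its depth is at most
$$
\frac{\varepsilon m}{n}+3\le\frac{16\varepsilon k}{\log k}+3\le\frac{\kappa k}{\log k}.
$$
This contradicts Proposition 18.

**Part (b).** The first postulate says that the operator is pointwise. Its prefix is $\forall X\,\forall A\,\forall W\,\forall R\,\exists W'$. It requires that $W\diamond A\subseteq X\diamond A$ if $W$ is a singleton subset of $X$. It also requires that, if $R$ is a singleton subset of $X\diamond A$, then $W'$ is a singleton subset of $X$ with $R\subseteq W'\diamond A$.

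For the second, enumerate the worlds as $r_1,\dots,r_m$, and take
$$
\forall X\ \exists Y_1\cdots\exists Y_m\ \exists C\ \forall A\ \ \Theta .
$$
Here $\Theta$ says that, if $X=\{w\}$, then $w\in C$, the relation given by "$r\prec r_i$ iff $r\in Y_i$" is an order with least element $w$, and $X\diamond A$ meets the requirements of Definition 7 for the class in question. ∎

An infinite scheme can be easy to check even when its instances are unboundedly long. For example, the loop condition of [13] amounts to a reachability test on the *table* of the operator, that is, the list of all its values. Under a standard hypothesis, our encoding excludes every scheme of this kind.

**Corollary 19.** *Let $\mathcal K$ contain, over each finite signature, all maxichoice PR operators and only weak PR operators. Unless $\mathrm{FPT}=\mathrm{W}[1]$, membership in $\mathcal K$ cannot be decided in time polynomial in the size of the table.*

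*Proof.* Deciding whether an $N$-vertex graph has a clique of size $k$ is $\mathrm W[1]$-complete for the parameter $k$ [7]. Name its vertices by labels of length $\ell=\lceil\log N\rceil$. Let $G$ be the complete bipartite graph on $u_1,\dots,u_k$ and $v_1,\dots,v_k$. Let the edge $u_iv_i$ allow exactly the pairs of labels that name the same vertex. For $i\ne j$, let $u_iv_j$ allow exactly the pairs that name adjacent vertices.

This instance $y$ has a solution iff the clique exists, and by Lemma 13 this holds iff $\diamond_y\in\mathcal K$. The construction needs $m=O(k^2+\log N)$ worlds. The table has $4^m$ entries, and can be computed in time $2^{O(k^2)}N^{O(1)}$. A polynomial-time membership test would therefore make the clique problem fixed-parameter tractable. ∎

### 6.5 The Unrestricted-Credibility Variant

Following [3, Section 6.3], call a pointwise operator *selective* if $c_w(A)=\min(f_w(A),\prec_w)$, where $\prec_w$ is an order on $\mathbb M$ with least element $w$, and $f_w$ satisfies (F1)–(F3).

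**Theorem 20.** *For sufficiently large $n$, the conclusion of Theorem 11(a) holds for the class of selective update operators. This class is characterized by three postulates, each with at most $m+3$ variables and three blocks.*

*Proof.* For a selective operator, $c_w(A)\subseteq A$ implies $\min(f_w(A),\prec_w)\subseteq A\subseteq f_w(A)$. Hence,
$$
c_w(A)\subseteq A\quad\text{implies}\quad c_w(A)=\min(A,\prec_w). \tag{8}
$$

**Upper Bound.** A selective operator satisfies $(K\diamond2)^S$, with proxy $f_w(A)$. Conversely, suppose that a pointwise operator satisfies $(K\diamond2)^S$, and that (8) holds for some orders $\prec_w$ with least element $w$. Put $f_w(A)=A$ if $c_w(A)\subseteq A$. Otherwise, let $f_w(A)$ be a set $B\supseteq A$ with $c_w(A)=c_w(B)\subseteq B$. Then $f_w(B)=B$ and $c_w(A)=\min(B,\prec_w)$, so the operator is selective. The existence of the orders is expressed as in Theorem 11(b).

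**Lower Bound.** Take $k$, $G$, and $\ell$ as in the proof of Theorem 11(a). Use the worlds $w$, $V\cup E$, the bit worlds, and one further world $x^*$ for each bit world $x$. These are $11k+1\le m$ worlds. Define $c_w$ on the following inputs.

- **(S1)** If $A=\{x,x^*\}$, then $c_w(A)=A$.
- **(S2)** If $A=\{v,e,x^*\}$, where $v$ is either endpoint of $e$, then $c_w(A)=\{v,e\}$.
- **(S3)** If $A=\{v,x(i,j,0),x(i,j,1)\}$ with $v\in V_i$, then $c_w(A)=A\setminus\{v\}$.
- **(S4)** If $A=\{e\}\cup B_0(\lambda)\cup B_1(\mu)$ and $y_{e,\lambda,\mu}=0$, then $c_w(A)=A\setminus\{e\}$.

For all other inputs, and at all other source worlds, retain the source world. This defines a local family of pointwise operators. By Lemma 14 and Proposition 18, it suffices to show that the operator is selective iff $y$ has a solution.

Let $\alpha$ be a solution. Place $w$ below all other worlds. Place $B_i(\alpha(v))$ below each $v\in V_i$. Place the bit worlds outside $B_0(\alpha(u))\cup B_1(\alpha(v))$ below each edge $uv$. Below $x^*$, place all bit worlds other than $x$, and all members of $V\cup E$ that are not above $x$. This is an order. No bit world is below both an edge and one of its endpoints, and so minimization gives the outcomes in (S2). It gives those in (S1), (S3), and (S4) by construction. Take $f_w(A)=A$ on the listed inputs, and add the source world to the input in all other cases. These functions satisfy (F1)–(F3) and represent the operator.

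Conversely, suppose that the operator is selective. By (8), the listed outcomes arise by minimization in $\prec_w$. Let $U_z$ be the set of bit worlds below $z$. If $v$ is an endpoint of $e$ and $x\in U_v\cap U_e$, then (S2) gives $x\prec_w x^*$, contrary to (S1). Thus, $U_v\cap U_e=\varnothing$. By (S3), there are labels $\alpha(v)$ with $B_i(\alpha(v))\subseteq U_v$. As in Lemma 13, (S4) shows that $\alpha$ is a solution. ∎

## 7 Conclusion

SCL belief update allows a change to be realized in part, but does not tie the outcome to the requested change. Extending the plausibility order to the non-credible worlds supplies this connection. If all maximal credible parts are retained, the relevant portion of the extended order can be read off from inputs with one or two worlds, and finitely many postulates suffice. If a selection is made, the order is hidden, and its existence encodes a large system of constraints. With bounded quantifier alternation and at most $2^{2^n}$ postulates, the least number of variables per postulate is as follows.

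| Class of update operators | Variables over $n$ atoms |
|---|---|
| SCL and its two sub-classes [3] | $O(1)$ |
| Full PR | $O(1)$ |
| Maxichoice PR, PR, weak PR | $\Theta(2^n)$ |
| Selective, with unrestricted credibility | $\Theta(2^n)$ |

Several questions remain. With unrestricted alternation, a factor of $n$ separates our lower and upper bounds. It would also be useful to know which restrictions on the orders, such as bounded width, restore a finite characterization. Finally, the proof of Theorem 9 uses inputs with a single world, so its extension to infinite signatures requires a different argument.
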